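# From Halfspace Reference Classes To Accurate Predictions: The Test Error Of Personalized Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized prediction, each query is answered by a sparse linear classifier that is accurate on a halfspace containing the query, called its reference class. Known guarantees bound the error inside that halfspace. They do not say how often the answers are correct. We show that the two quantities can be far apart: under a Gaussian marginal, every query can have a reference class of error $o(1)$ while the near-optimal reference classes mispredict half of the queries.

We then show that a different algorithm turns local accuracy into test accuracy. Suppose every query has a reference class of error at most $\mathrm{opt}$, where reference classes are general halfspaces of any mass. In polynomial time we learn a rule that assigns a sparse linear classifier to each query. Its test error is at most $2(d+1)\,\mathrm{opt}+\epsilon$ under every distribution, $O(\mathrm{opt}\log^2(1/\mathrm{opt}))+\epsilon$ under every log-concave distribution, and $O(\mathrm{opt}\log(1/\mathrm{opt}))+\epsilon$ under Gaussians. These bounds are optimal among all predictors, efficient or not, up to factors of $2$, $O(\log(1/\mathrm{opt}))$ and $O(\log\log(1/\mathrm{opt}))$ respectively.

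## 1 Introduction

A clinician who relies on a model wants a rule short enough to read, and wants that rule to be right about the patient at hand. One short rule seldom fits a whole population. Huang and Juba (2025b) therefore proposed to choose a rule for each individual, and to justify it by its accuracy on a sub-population containing that individual.

The premise is that accuracy on the sub-population is evidence about the individual. Their experiments measure the resulting test error, but their theorems bound only the error on the sub-population. This work asks the question that connects the two:

> If every individual belongs to a halfspace on which some simple rule is accurate, can we efficiently make accurate predictions for individuals?

The answer is yes, with nearly optimal error. However, choosing each individual's best reference class does not achieve it.

### 1.1 Background

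**Personalized Prediction:** Given labeled examples and a query $z$, the learner seeks a sparse linear classifier $c$ and a halfspace $H\ni z$ that minimize the error of $c$ conditioned on $H$. It then predicts $c(z)$. For homogeneous halfspaces and well-behaved marginals, Huang and Juba (2025b) obtain conditional error $O(\mathrm{opt}^{1/4})$. They ask whether $\tilde O(\sqrt{\mathrm{opt}})$ is possible. They also identify computational barriers to using general halfspaces and to dropping the distributional assumptions.

**Test Error:** The pair $(c,H)$ is selected after seeing $z$, so $z$ need not be a typical member of $H$. A bound on the conditional error is therefore not a bound on the probability that $c(z)$ is wrong. To our knowledge, no bound on this probability was known.

### 1.2 Our Results

Let $\mathrm{opt}$ be the error of the best reference class of the worst query (Definition 2.2).

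**Failure Of Per-Query Selection:** Under a Gaussian marginal, near-optimal solutions of the per-query problem can have test error $1/2-o(1)$ while $\mathrm{opt}=o(1)$ (Theorem 2.3).

**Near-Optimal Test Error:** Our main result is a polynomial-time algorithm with the guarantees in Table 1. It competes with general halfspaces and needs no lower bound on their mass. Each prediction is still made by one sparse linear classifier. In particular, instances with $\mathrm{opt}=0$ are PAC-learnable in polynomial time under every distribution.

*Table 1: Test error, with $L=\log(1/\mathrm{opt})$ and the additive $\epsilon$ omitted.*

| Marginal | Polynomial time (Theorem 4.1) | Lower bound for any predictor (Theorem 2.4) |
|---|---|---|
| Arbitrary | $2(d+1)\,\mathrm{opt}$ | $(d+1)\,\mathrm{opt}$ |
| Log-concave | $O(\mathrm{opt}\cdot L^2)$ | $\Omega(\mathrm{opt}\cdot L)$ |
| Gaussian | $O(\mathrm{opt}\cdot L)$ | $\Omega(\mathrm{opt}\cdot L/\log L)$ |
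| Well-behaved | $O(\sqrt{\mathrm{opt}}\cdot L)$ | as for Gaussians |

**Few Reference Classes Suffice:** Under any log-concave marginal, $O(L)$ halfspace reference classes serve nearly the whole population, whatever the dimension. We find such a list, with test error $\tilde O(\mathrm{opt})$, in polynomial time (Theorem 4.2).

**The Per-Query Problem:** The same tool improves $O(\mathrm{opt}^{1/4})$ to $\tilde O(\sqrt{\mathrm{opt}})$ for well-behaved marginals, as Huang and Juba asked. For isotropic log-concave marginals it gives $\tilde O(\mathrm{opt})$ (Theorem 3.2).

**Organization:** Section 2 defines the problem and states the negative results. Section 3 develops the main tool and learns a single reference class with it. Section 4 bounds the test error, and Section 5 discusses limitations. Longer proofs are in the appendices.

### 1.3 Technical Overview

A typical Gaussian query has norm about $\sqrt d$ and lies at distance $O(1)$ from a given hyperplane through the origin. Tilting the hyperplane by an angle $O(1/\sqrt d)$ puts the query on either side. So almost any query can join almost any good reference class, and membership says little about its label.

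The informative queries lie deep inside the data. Suppose a predictor $f$ has error $q$, and let $g$ be a centerpoint of its mistakes, so that every halfspace containing $g$ holds a $1/(d+1)$ share of them. Use $g$ as a query, and let $(c,H)$ be its best pair. On $H$, the mistakes of $f$ have mass at least $q/(d+1)$, while those of $c$ have mass at most $\mathrm{opt}$. Switching to $c$ on $H$ improves $f$ unless $q\le(d+1)\,\mathrm{opt}$.

This argument requires optimizing over halfspaces. We avoid that by computing a center whose depth is witnessed by quadratic functions of known features. For every halfspace containing $g$, one such function lies essentially below its indicator and is still large on the mistakes of $f$. A concave program finds an equally useful function, and one of its level sets replaces $H$.

The argument also loses a factor $d$. But a sub-population of mass $q$ in a log-concave distribution can be unusually thin in only $O(\log(1/q))$ directions. Removing outliers in those directions alone gives a center of depth $1/\mathrm{polylog}(1/q)$.

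### 1.4 Related Works

Reference classes defined by $k$-DNFs were studied by Hainline et al. (2019) and Juba and Li (2020). For homogeneous halfspaces without a query, Huang and Juba (2025a) obtain conditional error $\tilde O(\sqrt{\mathrm{opt}})$ under Gaussians, and Huang and Juba (2026) prove that small additive error is hard. Finding an accurate halfspace of prescribed mass is hard without distributional assumptions (Juba and Li, 2020). Related statistical query lower bounds hold for Gaussian halfspaces of small mass (Diakonikolas, Ren and Zarifis, 2024). We avoid these barriers because we never prescribe the mass.

Multi-group learning (Rothblum and Yona, 2021) also combines group-wise rules into one predictor. Our update is the prepending step of Tosh and Hsu (2022) and Globus-Harris et al. (2022). Their algorithms need an oracle or an enumeration to find an improving group. We find an improvement in polynomial time, without finding the group.

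Several ingredients come from elsewhere.

- Centerpoints exist by Rado (1946). Their computation from radial isotropic position is due to Cherapanamjeri (2024); see also arXiv:2612.19446. We claim no novelty for the depth bound implied by Lemma 3.5.
- Our trimming step adapts the outlier removal of Dunagan and Vempala (2004).
- Diakonikolas, Kane and Ma (2026) use low-order moments to learn halfspaces on sub-populations of log-concave distributions, with polylogarithmic loss. Their benchmark is the two-sided error of one halfspace.
- One-sided polynomial approximation appears in reliable learning (Kanade and Thaler, 2014).
- Theorem 4.2 uses the center-of-gravity method in the sampled form of Bertsimas and Vempala (2004).

## 2 Preliminaries

### 2.1 Mathematical Notations

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{0,1\}$ with $d\ge2$. A halfspace is a set $\{x:\langle w,x\rangle\ge t\}$ with $w\ne0$, and it is homogeneous if $t=0$. The class $\mathcal C$ consists of the classifiers $\mathbf 1\{\langle w,x\rangle\ge t\}$ with at most $s=O(1)$ nonzero weights, including the constants. We write $t_+=\max(t,0)$ and
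$$\mathrm{err}(f)=\Pr[f(x)\ne y],\qquad \mathrm{err}(c,H)=\Pr[c(x)\ne y,\ x\in H].$$
The *conditional error* of $(c,H)$ is $\mathrm{err}(c,H)/\Pr[x\in H]$.

A *list* consists of pairs $(G_1,c_1),\dots,(G_T,c_T)$ with *gates* $G_t\subseteq\mathbb R^d$ and $c_t\in\mathcal C$. It labels $x$ by $c_t(x)$ for the first gate containing $x$, and by $0$ if there is none.

Throughout, $S$ is a sample of $n$ labeled examples, counted with multiplicity, and $B_c\subseteq S$ is the set of examples that $c$ misclassifies. The set $\mathcal L\subseteq\mathcal C$ contains one classifier for each labeling of $S$ that $\mathcal C$ realizes. It is computable in polynomial time (Appendix A). Running times count arithmetic operations, with square roots and symmetric eigendecompositions as primitives.

### 2.2 Personalized Prediction And Statistical Challenges

**Definition 2.1 (Per-Query Problem; Huang and Juba, 2025b).** Fix a family $\mathcal H$ of halfspaces. A pair $(c,H)\in\mathcal C\times\mathcal H$ *serves* $z$ if $z\in H$. It is an *$(\alpha,\epsilon)$-solution* for $z$ if it serves $z$ and its conditional error is at most $\alpha$ times that of any pair serving $z$, plus $\epsilon$.

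**Definition 2.2 (Benchmark).** With $H$ ranging over all halfspaces, let
$$\mathrm{opt}(z)=\inf_{c\in\mathcal C,\ H\ni z}\mathrm{err}(c,H),\qquad \mathrm{opt}=\sup_{z\in\mathbb R^d}\mathrm{opt}(z).$$

The joint error never exceeds the conditional error. So if every query is served with conditional error at most $\eta$, for any family $\mathcal H$, then $\mathrm{opt}\le\eta$. Also, $\mathrm{opt}$ is at most the error of any model that uses one sparse classifier on each side of a hyperplane of measure zero.

Solving the per-query problem well can force wrong predictions.

**Theorem 2.3 (Failure Of Per-Query Selection).** Fix $s\ge 1$ and let $\mathcal H$ be the homogeneous halfspaces. There is a constant $b$ such that, for all large $d$, some $\mathcal D$ with standard Gaussian marginal has the following properties.

1. Every $z\in\mathbb R^d$ is served with conditional error at most $2d^{-1/4}$.
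2. If $\alpha\le\mathrm{poly}(d)$ and $\epsilon\le d^{-b}$, every rule that answers each query from an $(\alpha,\epsilon)$-solution has test error at least $1/2-o(1)$.

A variant of the construction shows that the supremum in Definition 2.2 cannot be replaced by an average over queries. The next theorem limits what any method can achieve. All three statements are proved in Appendix E.

**Theorem 2.4 (Lower Bounds).** For all sufficiently small $\eta>0$ there are distributions with $\mathrm{opt}\le\eta$ on which every $f:\mathbb R^d\to\{0,1\}$ has error at least

1. $(d+1)\eta$, if $\eta\le1/(4d+4)$;
2. $\eta\ln(1/(2\eta))$, with a log-concave marginal, if $d\ge\ln(1/\eta)$;
3. $\Omega(\eta\log(1/\eta)/\log\log(1/\eta))$, with a Gaussian marginal, if $d\ge\ln(1/\eta)$.

In each case every query is served by a homogeneous halfspace of mass at least $1/e$, with conditional error at most $e\eta$.

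## 3 Learning Of Halfspace Reference Classes From Centers

**Definition 3.1 (Order Of A Well-Behaved Distribution).** Let $r\in\{1,2,\dots,\infty\}$ and $a\in\{1,2\}$. A marginal is *well-behaved of order $r$ with tail exponent $a$* if, for known constants $K,U\ge1$:

- $\Pr[|\langle u,x\rangle|\ge Kt]\le2\exp(-t^{2/a})$ for all unit vectors $u$ and all $t\ge0$;
- every orthogonal projection onto a subspace of dimension $k\le r$ has density at most $U^k$.

The distributions of Huang and Juba (2025b) have $(r,a)=(2,2)$. After an affine normalization, log-concave distributions have $(r,a)=(\infty,2)$ and Gaussians have $(r,a)=(\infty,1)$; see Appendix B. Implied constants may depend on $K$ and $U$. Define
$$\mathrm{rate}(\eta)=\big(\eta\ln^a(e/\eta)\big)^{r/(r+2)},\qquad \kappa(q)=\frac{q^{2/r}}{C_0\ln^a(e/q)},$$
where $C_0\ge1$ is the constant from Lemma 3.6. For $r=\infty$ the two exponents are $1$ and $0$. Both functions are set to $0$ at $0$. Since $\mathrm{rate}(\eta)\ge\eta$, for every $C\ge1$ we have
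$$C\cdot\mathrm{rate}(\eta)\le q\le1\quad\Longrightarrow\quad q\,\kappa(q)\ge C\eta/C_0.\tag{1}$$

### 3.1 Algorithm Overview

Algorithm 1 finds a point deep inside a subset $A\subseteq S$. It calls a principal direction *thin* if its variance is below $\theta$, and measures outliers only in thin directions.

**Algorithm 1: Trim$(A)$**

1. Set $N=|A|$, $q=N/n$, $\theta=(q/8)^{2/r}/(8\pi eU^2)$, $\Lambda=8\ln(8/q)$ and $A'=A$.
2. Let $g$ be the mean of $A'$. Let $\Sigma=\frac1N\sum_{x\in A'}(x-g)(x-g)^\top$, with orthonormal eigenvectors $p_i$ and eigenvalues $\lambda_i$. Put $\tau(x)=\sum_{\lambda_i<\theta}\langle p_i,x-g\rangle^2/\lambda_i$.
3. If some $x\in A'$ has $\tau(x)>\Lambda$, delete it from $A'$ and go to Step 2.
4. Return $A'$, $g$ and $\phi(x)=\mathbf 1\{\tau(x)\le\Lambda\}\,\Sigma^{-1/2}(x-g)/\beta$, with $\beta$ as in Appendix C.

Algorithm 2 uses these points as cutting planes. It searches among the sets $H_w=\{x:\langle w,x-o\rangle\ge0\}$. The anchor is $o=z$ for general halfspaces and $o=0$ for homogeneous ones.

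**Algorithm 2: CutClass$(z,\eta)$**

For each $c\in\mathcal L$, run $O(d^2\log((2+\|o\|)/\eta))$ steps of the central-cut ellipsoid method, starting from $\{\|w\|\le2\}$. At the current center $w$:

1. If $z\notin H_w$, keep the side $\{w':\langle w'-w,z-o\rangle\ge0\}$.
2. Otherwise let $A=B_c\cap H_w$. If $|A|\le4C_0\,\mathrm{rate}(\eta)\,n$, return $(c,H_w)$. (If $w=0$, return any halfspace with $o$ on its boundary that contains $z$.)
3. Otherwise obtain $g$ from Trim$(A)$ and keep the side $\{w':\langle w'-w,g-o\rangle\le0\}$. (If $g=o$, move to the next $c$.)

### 3.2 Performance Analysis

**Theorem 3.2 (Per-Query Guarantee).** Let the marginal satisfy Definition 3.1 and let $\eta,\delta\in(0,1)$. With probability $1-\delta$ over a sample of size $n=\mathrm{poly}(d,1/\eta,1/\delta)$, the following holds for all $z$.

If some $c\in\mathcal C$ and halfspace $H\ni z$ have $\mathrm{err}(c,H)\le\eta$, then Algorithm 2 returns $(\hat c,\hat H)$ with $z\in\hat H$ and $\mathrm{err}(\hat c,\hat H)=O(\mathrm{rate}(\eta))$. It runs in time $\mathrm{poly}(n,\log(2+\|z\|))$. The same holds when $H$ and $\hat H$ are both required to be homogeneous.

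In the setting of Huang and Juba (2025b), homogeneous halfspaces have mass $\Omega(1)$. The conditional error is then $O(\sqrt\eta\,\log(e/\eta))$.

The proof, in Appendix C, uses only the depth of $g$. Section 4 needs the following stronger property. For a feature map $\phi:\mathbb R^d\to\mathbb R^k$ with $k\le d+1$, let
$$\Psi_\phi=\big\{x\mapsto\langle u,\phi(x)\rangle+\phi(x)^\top M\phi(x)\ :\ \|u\|^2+\|M\|_F^2\le d+1\big\}.$$

**Definition 3.3 (Center).** A *$\kappa$-center* of $A\subseteq S$ is a triple $(A',g,\phi)$ with $A'\subseteq A$ and $g\in\mathrm{conv}(A')$, such that for every halfspace $H\ni g$ some $\psi\in\Psi_\phi$ satisfies
$$\sum_{x\in A'}\min(\psi(x),1)-\sum_{x\in S}\big(\psi(x)-\mathbf 1_H(x)\big)_+\ \ge\ \kappa|A|.\tag{2}$$

Given a center and a set $B\subseteq S$, define the concave objective
$$J_B(\psi)=\sum_{x\in A'}\min(\psi(x),1)-\sum_{x\in B}\psi(x)_+.$$
This objective does not refer to any halfspace.

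**Lemma 3.4 (Use Of A Center).** Let $(A',g,\phi)$ be a $\kappa$-center of $A$, let $H\ni g$ be a halfspace, and let $B\subseteq S$. Then:

- (a) $|A\cap H|\ge\kappa|A|$.
- (b) $\max_{\psi\in\Psi_\phi}J_B(\psi)\ge\kappa|A|-|B\cap H|$.
- (c) For every $\psi$ there is $t\in[0,1)$ such that $G=\{\psi>t\}$ satisfies $|A\cap G|-|B\cap G|\ge J_B(\psi)$.

*Proof.* Both $\min(\psi,1)$ and $\psi_+$ are at most $\mathbf 1_H+(\psi-\mathbf 1_H)_+$. Summing the first bound over $A'$ and using (2) gives (a). Summing the second over $B$ and using (2) gives (b).

For (c), draw $t$ uniformly from $[0,1)$. The probability that $\psi(x)>t$ lies between $\min(\psi(x),1)$ and $\psi(x)_+$. So the expectation of $|A'\cap G|-|B\cap G|$ is at least $J_B(\psi)$. ∎

We construct centers in two ways (Appendix C). Both use the inequality $(X+X^2)/2\le\mathbf 1\{X>0\}$, valid for $|X|\le1$.

**Lemma 3.5 (Arbitrary Data).** For every nonempty $A\subseteq S$ and $\gamma\in(0,1)$, a $\frac{1-\gamma}{2(d+1)}$-center can be computed in randomized time $\mathrm{poly}(n,d,1/\gamma)$.

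**Lemma 3.6 (Dimension-Free Centers).** Let the marginal satisfy Definition 3.1, let $q_0,\delta\in(0,1)$, and let $n\ge\mathrm{poly}(d,1/q_0,1/\delta)$. With probability $1-\delta$, for every $A\subseteq S$ with $q=|A|/n\ge q_0$, Algorithm 1 returns a $\kappa(q)$-center of $A$.

## 4 Application: Personalized Prediction With Small Test Error

### 4.1 Algorithm And Performance Analysis

Algorithm 3 repeatedly treats the center of its own mistakes as a query. It does not need to know $\mathrm{opt}$. Its parameters $T$ and $\xi$ are set in Appendix D.

**Algorithm 3: Route$(\epsilon)$**

Start with the empty list $f$. Repeat the following steps $T$ times, then return $f$.

1. Let $A\subseteq S$ be the mistakes of $f$. If $|A|\le\epsilon n/2$, return $f$.
2. Compute a center $(A',g,\phi)$ of $A$. Use Lemma 3.5 for an arbitrary marginal and Lemma 3.6 for a well-behaved one.
3. For each $c\in\mathcal L$, find $\psi_c\in\Psi_\phi$ that maximizes $J_{B_c}$ to within $\xi n$.
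4. Over all $c\in\mathcal L$ and gates $G=\{\psi_c>t\}$ with $t\in[0,1)$, maximize the gain $|A\cap G|-|B_c\cap G|$. If the gain is positive, put $(G,c)$ at the front of $f$.

**Theorem 4.1 (Main Theorem).** Let $\epsilon,\delta\in(0,1/2)$. Algorithm 3 uses $\mathrm{poly}(d,1/\epsilon,1/\delta)$ examples and time. With probability $1-\delta$ it returns a list $f$ of sparse linear classifiers with the following guarantees.

1. For every distribution $\mathcal D$,
$$\mathrm{err}(f)\le2(d+1)\,\mathrm{opt}+\epsilon.$$
2. For every marginal satisfying Definition 3.1,
$$\mathrm{err}(f)\le O(\mathrm{rate}(\mathrm{opt}))+\epsilon.$$

With the normalization of Appendix B, the second bound is $O(\mathrm{opt}\log^2(e/\mathrm{opt}))+\epsilon$ for every log-concave marginal, and $O(\mathrm{opt}\log(e/\mathrm{opt}))+\epsilon$ for every Gaussian marginal.

The proof is in Appendix D. The center $g$ has a good reference class because every query does. By Lemma 3.4, the mere existence of that class makes Step 4 reduce the error $q$ by about $\kappa q-\mathrm{opt}$.

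### 4.2 Short Lists Of Halfspaces

The gates of Algorithm 3 are not halfspaces. Under log-concave marginals, one more logarithmic factor gives halfspace gates, each of which is a good reference class in its own right.

**Theorem 4.2 (Few Reference Classes Suffice).** Let the marginal be log-concave and let $\mathrm{opt}<\eta<1/2$.

1. For every $T$ there are at most $T$ pairs $(c_t,H_t)$ with $\mathrm{err}(c_t,H_t)\le\eta$ whose halfspaces cover all but a $(1-1/e)^T$ fraction of the population. Hence some list of $O(\log(1/\eta))$ halfspaces has test error $O(\eta\log(1/\eta))$.
2. Given $\eta$, one can find $O(\log(1/\eta))$ pairs with $\mathrm{err}(c_t,H_t)=O(\eta\log^2(1/\eta))$ whose halfspaces cover all but a $2\eta$ fraction. Their list has test error $O(\eta\log^3(1/\eta))$. This takes time $\mathrm{poly}(d,1/\eta,1/\delta)$ and succeeds with probability $1-\delta$.

Each round queries the centroid of the population not yet covered; see Appendix D. Together with Theorem 2.4, Part 1 shows that the best possible guarantee for log-concave marginals is $\Theta(\mathrm{opt}\log(1/\mathrm{opt}))$.

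## 5 Limitations And Future Directions

Our benchmark asks for a good reference class at every point, including centers that may not resemble any real individual. Appendix E shows that a condition on typical queries alone is not enough. It would be useful to find the right benchmark when only part of the population is predictable.

For log-concave marginals, one logarithmic factor separates our efficient bound from the optimum. For well-behaved marginals of order two, the gap is polynomial. For general halfspaces, Theorem 3.2 controls the joint error and gives no guarantee on the mass of the class it returns.

Finally, we enumerate sparse classifiers, so the running time is exponential in $s$. We have not optimized the polynomials or run experiments.

## A Review Of Sparse Classifiers And Sampling

**Computing $\mathcal L$.** Fix a support of size $s$. The labeling of $S$ is constant on each face of an arrangement of $n$ hyperplanes in the parameter space $\mathbb R^{s+1}$. These faces can be listed in time $n^{O(s)}$ (Edelsbrunner et al., 1986). So $\mathcal L$ is computable in time $(nd)^{O(s)}$. It plays the role of the list learner in Huang and Juba (2025b).

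**Representative Samples.** Consider the events given by Boolean formulas of size $O(T)$ whose atoms are "$y=1$" and polynomial inequalities of degree at most four in $x$. This class has VC dimension $\mathrm{poly}(d,T)$ (Blumer et al., 1989). Call $S$ *$\xi$-representative* if every such event has empirical probability within $\xi$ of its true probability. By uniform convergence, $n=\mathrm{poly}(d,T)\log(4/\delta)/\xi^2$ examples suffice with probability $1-\delta/4$.

Under Definition 3.1, a union bound over coordinates shows that, with probability $1-\delta/4$, all sample points have norm at most $\rho=K\sqrt d\,\ln(8nd/\delta)$. Since $\rho$ is logarithmic in $n$, a polynomial sample makes $\xi\rho^2$ smaller than any prescribed inverse polynomial.

We condition on these events throughout. They are uniform, so they also cover sets that are chosen after seeing the sample.

## B Well-Behaved Distributions

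The definition of Huang and Juba (2025b) includes sub-exponential tails and bounded densities in dimension at most two. It therefore implies Definition 3.1 with $(r,a)=(2,2)$.

Log-concave distributions are assumed to have densities. We use the following published facts.

- **(B1)** Projections of a log-concave distribution are log-concave, as are its restrictions to convex sets of positive mass. A one-dimensional isotropic log-concave variable $X$ has density at most $1$ and satisfies $\Pr[|X|>t]\le e^{1-t}$ (Lovász and Vempala, 2007).
- **(B2)** Every halfspace containing the mean of a log-concave distribution has mass at least $1/e$. This is Grünbaum's inequality (Lovász and Vempala, 2007).
- **(B3)** An isotropic log-concave density on $\mathbb R^k$ is at most $C^k$, for an absolute constant $C$. This is the slicing theorem (Klartag and Lehec, 2025) in its equivalent form for densities (Brazitikos et al., 2014).

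Given any log-concave marginal, we first whiten it using $\mathrm{poly}(d,1/\delta)$ independent examples. By (B1) and Chebyshev's inequality, with probability $1-\delta/4$ the new mean has norm at most $1$ and the new covariance lies between $I/2$ and $2I$. By (B1) and (B3), Definition 3.1 then holds with $(r,a)=(\infty,2)$ and absolute constants $K,U$. For a Gaussian it holds with $a=1$.

Classifiers are still evaluated in the original coordinates. Affine maps preserve halfspaces, so $\mathrm{opt}$ is unchanged.

## C Analysis Of Algorithms 1 And 2

### Proof Of Lemma 3.5

We use Theorem 1.5 of Diakonikolas, Tzamos and Kane (2023). Given $m$ nonzero vectors in $\mathbb R^k$, a randomized algorithm running in time $\mathrm{poly}(m,k,1/\gamma)$ returns, with high probability, one of the following:

- an invertible $F$ such that the vectors $Fv/\|Fv\|$ have second moment matrix between $\frac{1-\gamma}kI$ and $\frac{1+\gamma}kI$;
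- a proper subspace $W$ containing more than $m\dim(W)/k$ of the vectors.

Both outcomes can be checked, so repetition makes the failure probability negligible.

Apply this to the vectors $\hat x=(x,1)$ for $x\in A$. Repeated vectors can be made distinct by positive rescaling, which affects neither outcome. Whenever a subspace is returned, recurse inside it. We end with a subspace $W$ of dimension $k\ge1$ such that $A'=\{x\in A:\hat x\in W\}$ has size at least $k|A|/(d+1)$. We also obtain a linear map $F:\mathbb R^{d+1}\to\mathbb R^k$ that is bijective on $W$. Put $\phi(x)=F\hat x/\|F\hat x\|$ if $\hat x\in W$, and $\phi(x)=0$ otherwise. Then
$$\sum_{x\in A'}\phi(x)\phi(x)^\top\succeq\frac{(1-\gamma)|A'|}{k}I\succeq\frac{(1-\gamma)|A|}{d+1}I.$$
Let $g$ be the average of $A'$ with weights proportional to $1/\|F\hat x\|$.

Let $H=\{\ell\ge0\}$ contain $g$, where $\ell$ is affine. There is $u\in\mathbb R^k$ with $\ell(x)=\langle u,F\hat x\rangle$ whenever $\hat x\in W$.

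If $u=0$, then $H$ contains every $x$ with $\hat x\in W$. So $\psi=\|\phi\|^2\in\Psi_\phi$ satisfies $\psi\le\mathbf 1_H$. The left side of (2) is then $|A'|\ge|A|/(d+1)$.

Otherwise scale $\ell$ so that $\|u\|=1$. Put $X=\langle u,\phi\rangle\in[-1,1]$ and $\psi=(X+X^2)/2\in\Psi_\phi$. Since $X(x)>0$ implies $x\in H$, we have $\psi\le\mathbf 1_H$. Moreover,
$$\sum_{A'}X=\ell(g)\sum_{A'}\frac1{\|F\hat x\|}\ge0,\qquad\sum_{A'}X^2\ge\frac{(1-\gamma)|A|}{d+1}.$$
This gives (2). ∎

### Proof Of Lemma 3.6

We have $\theta=\Omega(q^2)$. By Appendix A we may therefore assume $N\ge4$, $\xi\le q/8$ and $\xi\rho^2\le\theta q/64$, for all $q\ge q_0$.

**Step 1: A lower bound on the potential.** Let $\Pi(\Sigma)=\prod_i\min(1,\lambda_i/\theta)$. We claim that $\Pi(\Sigma)\ge(q/8)^2$ whenever $|A'|\ge N/2$.

Take any set $I$ of $k$ indices with $1\le k\le r$, and any numbers $\lambda_i'>\lambda_i$. The function $\sum_{i\in I}\langle p_i,x-g\rangle^2/\lambda'_i$ sums to at most $kN$ over $A'$. So it is at most $4k$ on at least $N/4$ points. Hence the region where it is at most $4k$ has true mass at least $q/4-\xi\ge q/8$.

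This region is a cylinder over a $k$-dimensional ellipsoid. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so the ellipsoid has volume at most $\prod_{i\in I}\sqrt{8\pi e\lambda'_i}$. Apply the density bound and let $\lambda'_i\downarrow\lambda_i$ to obtain
$$\prod_{i\in I}8\pi eU^2\lambda_i\ge(q/8)^2.\tag{3}$$
By the choice of $\theta$, any $r$ eigenvalues below $\theta$ would violate (3). So (3) applies to the set of all thin indices, if that set is nonempty. Since $1/\theta\ge8\pi eU^2$, the claim follows. In particular, $\Sigma$ is invertible.

**Step 2: Few points are deleted.** Let $V$ be the span of the thin eigenvectors. Suppose $x$ is deleted, and let $\Sigma'$ be the next matrix. Recentering can only decrease a scatter matrix, so $\Sigma'\preceq\Sigma-(x-g)(x-g)^\top/N$. Write $\Sigma'|_V$ for the compression of $\Sigma'$ to $V$. Eigenvalue interlacing and the matrix determinant lemma give
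$$\Pi(\Sigma')\le\frac{\det(\Sigma'|_V)}{\theta^{\dim V}}\le\Pi(\Sigma)\Big(1-\frac{\tau(x)}N\Big)\le\Pi(\Sigma)\,e^{-\Lambda/N}.$$
Initially $\Pi\le1$. After $\lfloor N/4\rfloor+1\le N/2$ deletions we would have $\Pi<e^{-\Lambda/4}=(q/8)^2$, contradicting Step 1. So at most $N/4$ points are deleted.

**Step 3: Tails.** Let $R_0=C\ln^{a/2}(e/q)$ for a large constant $C$. For every unit vector $u$,
$$\frac1n\sum_S\big(|\langle u,x\rangle|-R_0\big)_+^2\le\int_0^\rho2t\,\big(\Pr[|\langle u,x\rangle|>R_0+t]+\xi\big)\,dt\le\frac{\theta q}{64}+\xi\rho^2\le\frac{\theta q}{32}.$$
Set $R=R_0/\sqrt\theta$ and $\beta=2(\sqrt\Lambda+2R+1)$. After scaling,
$$\sum_S\big(|\langle v,x\rangle|-R\big)_+^2\le N/32\qquad\text{whenever }\|v\|\le\theta^{-1/2}.\tag{4}$$

**Step 4: The witness.** Consider the final $A'$, $g$ and $\Sigma$. A halfspace $H\ni g$ contains $\{x:\langle w,x-g\rangle\ge0\}$ for some $w$ with $w^\top\Sigma w=1$. Put
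$$X(x)=\langle\Sigma^{1/2}w,\phi(x)\rangle=\mathbf 1\{\tau(x)\le\Lambda\}\,\frac{\langle w,x-g\rangle}\beta,\qquad\psi=\frac{X+X^2}2\in\Psi_\phi.$$
Every point of $A'$ has $\tau\le\Lambda$. Hence $\sum_{A'}X=0$ and $\sum_{A'}X^2=N/\beta^2$.

Where $|X|\le1$ we have $\psi\le\mathbf 1_H$, and elsewhere $\psi\le X^2$. So the left side of (2) is at least $N/(2\beta^2)-2\Delta$, where $\Delta=\sum_SX^2\,\mathbf 1\{|X|>1\}$.

To bound $\Delta$, write $w=w_V+v$ with $w_V\in V$ and $v\perp V$. Since $V$ is invariant under $\Sigma$, we have $w_V^\top\Sigma w_V\le1$ and $\|v\|\le\theta^{-1/2}$. Let $Y(x)=(|\langle v,x\rangle|-R)_+$. Two applications of Cauchy–Schwarz give:

- $|\langle w_V,x-g\rangle|\le\sqrt\Lambda$ whenever $\tau(x)\le\Lambda$;
- $|\langle v,g\rangle|\le R+\frac1{|A'|}\sum_{A'}Y\le R+1$, using (4).

Therefore $\beta|X|\le\sqrt\Lambda+2R+1+Y=\beta/2+Y$. If $|X|>1$, this implies $\beta|X|\le2Y$. By (4), $\Delta\le N/(8\beta^2)$.

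So (2) holds with $\kappa=1/(4\beta^2)$. Finally, $4\beta^2\le C_0\,q^{-2/r}\ln^a(e/q)$ for a suitable constant $C_0$. ∎

### Proof Of Theorem 3.2

Take $\xi\le\eta$ and apply Lemma 3.6 with $q_0=\eta$. Any returned pair serves $z$ and has error at most $4C_0\,\mathrm{rate}(\eta)+\xi$. It remains to show that some pair is returned.

Let $v$ be the unit normal of $H$. For either choice of anchor, $z\in H_v\subseteq H$. Suppose $\|w'-v\|\le\sigma$. Every $x\in H_{w'}\setminus H_v$ satisfies $|\langle v,x-o\rangle|\le|\langle w'-v,x-o\rangle|$. For every $t>0$, the density bound and Markov's inequality give
$$\Pr[x\in H_{w'}\setminus H_v]\le2Ut+\sigma\,(2K+\|o\|)/t.$$
With $t=\eta/(4U)$ and $\sigma=\eta^2/(8U(2K+\|o\|))$, this is at most $\eta$.

Let $W=\{w':\|w'-v\|\le\sigma,\ z\in H_{w'}\}$. This set contains at least half of a ball of radius $\sigma$, and every $w'\in W$ has $|B_c\cap H_{w'}|\le3\eta n$.

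Consider the run for the member of $\mathcal L$ that agrees with $c$ on $S$. A cut in Step 1 keeps $W$, because $\langle w,z-o\rangle<0\le\langle w',z-o\rangle$.

In Step 3, Lemma 3.4(a) and (1) show that every halfspace containing $g$ holds at least $4\eta n$ points of $B_c$. So $g\notin H_{w'}$ for every $w'\in W$. On the other hand, $g\in\mathrm{conv}(A)\subseteq H_w$. Thus $\langle w',g-o\rangle<0\le\langle w,g-o\rangle$. In particular $g\ne o$, and this cut also keeps $W$.

Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988). The ellipsoid always contains $W$, so the run returns within $O(d^2\log(1/\sigma))$ steps. ∎

## D Analysis Of Algorithm 3 And Of Halfspace Lists

### Proof Of Theorem 4.1

In Part 1, let $\kappa(\cdot)$ denote the constant function $(1-\gamma)/(2d+2)$ with $\gamma=\epsilon/4$. In Part 2, let it be the function from Section 3. In both cases $\kappa$ is continuous and nondecreasing. Set
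$$\kappa_0=\kappa(\epsilon/2),\qquad T=\lceil2\kappa_0^{-1}\ln(2/\epsilon)\rceil,\qquad\xi\le\epsilon\kappa_0/12.$$
In Part 2, also take $\xi$ small enough for Lemma 3.6 with $q_0=\epsilon/2$.

**One round.** Let $q=|A|/n>\epsilon/2$, and let $g$ be the center. By Definition 2.2, some pair $(c,H)$ with $g\in H$ has $\mathrm{err}(c,H)\le\mathrm{opt}+\xi$. Hence $|B_c\cap H|\le(\mathrm{opt}+2\xi)n$. Some member of $\mathcal L$ has the same set $B_c$. By Lemma 3.4(b) and (c), the gain in Step 4 is at least
$$\big(q\,\kappa(q)-\mathrm{opt}-3\xi\big)\,n.$$
After $(G,c)$ is prepended, the set of mistakes is $(A\setminus G)\cup(B_c\cap G)$. So the number of mistakes falls by exactly the gain. It never increases.

**Convergence.** Let $q^*$ be the largest $q\in[0,1]$ with $q\,\kappa(q)\le\mathrm{opt}$. Suppose the current error satisfies $q>q^*+\epsilon/2$. Then $q^*<1$, so $q^*\kappa(q^*)=\mathrm{opt}$, and
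$$q\,\kappa(q)-\mathrm{opt}-3\xi\ \ge\ (q-q^*)\kappa_0-\epsilon\kappa_0/4\ \ge\ (q-q^*)\kappa_0/2.$$
Thus $q-q^*$ shrinks by a factor $1-\kappa_0/2$ in each such round. After $T$ rounds, the empirical error is at most $q^*+\epsilon/2$.

**Generalization.** A gate built from Algorithm 1 is the intersection of two quadratic inequalities. A gate built from Lemma 3.5 has the form $\{\hat x\in W\}\cap\{\ell(x)\sqrt{p(x)}>p'(x)\}$, with $\ell$ affine and $p,p'$ quadratic. Splitting by signs and squaring expresses this as a constant-size formula of inequalities of degree at most four. So the event $\{f(x)\ne y\}$ is covered by Appendix A, and
$$\mathrm{err}(f)\le q^*+\epsilon/2+\xi.$$
In Part 1, $(1-\gamma)q^*\le2(d+1)\,\mathrm{opt}$, so $q^*\le2(d+1)\,\mathrm{opt}+\epsilon/4$. In Part 2, (1) gives $q^*\le2C_0\,\mathrm{rate}(\mathrm{opt})$. Both error bounds follow.

**Running time.** On $S$, we have $\|\phi\|\le1$ in Part 1 and $\|\phi\|^2\le\Lambda+4\rho^2/\theta$ in Part 2. So $J_{B_c}/n$ is a concave function of $(u,M)$ with a polynomial Lipschitz constant, on a ball of radius $\sqrt{d+1}$. Projected subgradient ascent maximizes it to within $\xi$ in polynomially many steps. Step 4 needs to examine at most $n+1$ thresholds for each classifier. ∎

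### Proof Of Theorem 4.2

Let $P_0=\mathbb R^d$ and $P_t=P_{t-1}\setminus H_t$. Each $P_t$ is convex. The list has test error at most $\sum_t\mathrm{err}(c_t,H_t)$ plus the mass of the last $P_t$.

**Part 1.** If $P_{t-1}$ has mass zero, stop. Otherwise let $z_t$ be the mean of the marginal conditioned on $P_{t-1}$. Choose a pair with $z_t\in H_t$ and $\mathrm{err}(c_t,H_t)\le\eta$. By (B1) and (B2), $\Pr[P_t]\le(1-1/e)\Pr[P_{t-1}]$.

**Part 2.** Whiten as in Appendix B. Set $T=\lceil\log_{3/2}(1/\eta)\rceil$ and take $\xi\le\eta/2$. If the empirical mass of $P_{t-1}$ is at most $\eta$, stop; its true mass is then at most $2\eta$.

Otherwise its true mass is at least $\eta/2$. Use rejection sampling to draw $m=O(dT/\delta)$ fresh points from the marginal conditioned on $P_{t-1}$, and let $z_t$ be their mean.

In the isotropic coordinates of this conditional distribution, $\mathbb E\|z_t\|^2=d/m$. By Markov's inequality, $\|z_t\|\le1/30$ in these coordinates, except with probability $\delta/T$. By (B1) and (B2), every halfspace containing $z_t$ then has conditional mass at least $1/e-1/30>1/3$.

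Let $(c_t,H_t)$ be the output of CutClass$(z_t,\eta)$. By Theorem 3.2, its error is $O(\eta\log^2(1/\eta))$. Since $z_t\in H_t$, we have $\Pr[P_t]\le\frac23\Pr[P_{t-1}]$. So at most $\eta$ of the mass remains after $T$ rounds.

With probability $1-\delta$, rejection sampling uses polynomially many draws, all of polynomial norm. The total failure probability is $O(\delta)$, and rescaling $\delta$ completes the proof. ∎

## E Proofs Of The Negative Results

### Proof Of Theorem 2.3

Let $v=(1,\dots,1)/\sqrt d$ and $\gamma=d^{-1/4}$. If $\langle v,x\rangle\ge-\gamma$, set $y=1$. Otherwise set $y=1$ with probability $\gamma$.

The constant $1$ makes no error on $\{\langle v,x\rangle\ge0\}$. The constant $0$ has conditional error at most $2\gamma$ on $\{\langle v,x\rangle\le0\}$. This proves Part 1.

Write $z_\perp$ for the component of $z$ orthogonal to $v$. Let $Z$ be the set of queries with
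$$-\sqrt{2\ln d}\le\langle v,z\rangle<-\gamma,\qquad\|z_\perp\|\ge\sqrt d/2,\qquad\|z\|_\infty\le2\sqrt{\ln d}.$$
This set has mass $1/2-o(1)$, and on it $y=0$ with probability $1-\gamma$. Fix $z\in Z$.

**Some pair predicting $1$ has negligible error.** Let $w=v-\langle v,z\rangle z_\perp/\|z_\perp\|^2$, so that $\langle w,z\rangle=0$. The constant $1$ errs on $\{\langle w,x\rangle\ge0\}$ only where $\langle v,x\rangle<-\gamma$. At such points,
$$\Big\langle\frac{z_\perp}{\|z_\perp\|},x\Big\rangle\ge\frac{\gamma\|z_\perp\|}{|\langle v,z\rangle|}\ge\frac{d^{1/4}}{2\sqrt{2\ln d}}.$$
So this pair serves $z$ with conditional error at most $2\exp(-\sqrt d/(16\ln d))$.

**No pair predicting $0$ has negligible error.** We first claim that for unit vectors $u,w$ with $\langle u,w\rangle\ge-0.9$, and for $t\ge1$,
$$\Pr[\langle u,x\rangle\ge t,\ \langle w,x\rangle\ge0]\ge e^{-O(t^2)}.\tag{5}$$
Write $w=\zeta u+\sqrt{1-\zeta^2}\,u'$ with $u'\perp u$ a unit vector. The event in (5) contains the event that $\langle u,x\rangle\in[t,2t]$ and $\langle u',x\rangle\ge5t$. This proves the claim.

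Now suppose $c(z)=0$, and let $H=\{\langle w,x\rangle\ge0\}$ with $\|w\|=1$. By the bound on $\|z\|_\infty$, there is an $s$-sparse unit vector $u$ such that $c=0$ on $\{\langle u,x\rangle\ge2\sqrt{s\ln d}\}$. For large $d$ we have $\|v-u\|^2\le2+2\sqrt{s/d}<1.8^2$. So at least one of the following cases holds.

- $\langle w,u\rangle\ge-0.9$. Wherever $c=0$, it errs with probability at least $\gamma$. By (5), $\mathrm{err}(c,H)\ge\gamma\,d^{-O(s)}$.
- $\langle w,-v\rangle\ge-0.9$. On $\{\langle-v,x\rangle\ge1\}$, every prediction errs with probability at least $\gamma$. By (5), $\mathrm{err}(c,H)=\Omega(\gamma)$.

In both cases the conditional error is at least $2d^{-b}$, for a constant $b$ depending only on $s$.

For large $d$, it follows that every $(\alpha,\epsilon)$-solution for $z$ predicts $1$. The test error is therefore at least $(1-\gamma)\Pr[Z]=1/2-o(1)$. ∎

**Averaging over queries is not enough.** Replace the labels on $\{\langle v,x\rangle<-\gamma\}$ by fair coins. The pairs above that use the constant $1$ still satisfy the same error bounds. So $\mathrm{opt}(z)\le d^{-\omega(1)}$ for all but an $o(1)$ fraction of queries. Yet every predictor has error at least $1/4-o(1)$.

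### Proof Of Theorem 2.4

Suppose that halfspaces $H_0,\dots,H_k$ cover $\mathbb R^d$, and that each private region $Q_i=H_i\setminus\bigcup_{j\ne i}H_j$ has mass at least $2\eta$. On $Q_i$, set $y=1$ with probability $\eta/\Pr[Q_i]\le1/2$. Elsewhere set $y=0$.

The constant $0$ has joint error exactly $\eta$ on each $H_i$, so $\mathrm{opt}\le\eta$. It is also a Bayes optimal predictor, and its error is $(k+1)\eta$. It remains to construct the covers.

**Part 1.** Take a simplex in $\mathbb R^d$ with centroid $0$ and barycentric coordinates $\mu_0,\dots,\mu_d$. Let $H_i=\{\mu_i\ge1/(d+1)\}$. These halfspaces are homogeneous, and they cover $\mathbb R^d$ because $\sum_i\mu_i=1$. Put mass $2\eta$ on each vertex, and the remaining mass, which is at least $1/2$, at the origin. The $i$th vertex lies in $Q_i$, and the origin lies in every $H_i$.

**Part 2.** Let $k=\lfloor\ln(1/(2\eta))\rfloor$. Let the first $k$ coordinates be uniform on a simplex in $\mathbb R^k$ with centroid $0$, and let the others be independent Gaussians. Take $H_i=\{\mu_i\ge1/(k+1)\}$, which has mass $(1-\frac1{k+1})^k\ge1/e$.

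The vector $(\mu_1,\dots,\mu_k)$ has density $k!$ on the standard simplex. Within the support, $Q_0$ corresponds to the cube $[0,\frac1{k+1})^k$. By symmetry, each $Q_i$ has mass
$$\frac{k!}{(k+1)^k}=\prod_{j=1}^k\Big(1+\frac1j\Big)^{-j}\ge e^{-k}\ge2\eta.$$

**Part 3.** Take $k+1$ of the Gaussian coordinates, $x_0,\dots,x_k$, and let $\bar x$ be their average. Let $H_i=\{x_i\ge\bar x\}$, which has mass $1/2$. The region $Q_0$ contains the event that $x_1,\dots,x_k\in[0,1/\sqrt k]$ and $x_0>2\sqrt k$. This event has probability $e^{-O(k\log(k+1))}$. So we may take $k=\Theta(\log(1/\eta)/\log\log(1/\eta))$. ∎
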